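# Visual Selection from Positive Examples: Nearly Optimal False Alarm Exponents for Objects Made of Parts

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how well a detector can be learned from cluttered images of the object alone. An image consists of $N$ binary features, which on the background are independent with known probabilities in $[p,1-p]$. An object is an arbitrary layout of parts from an unknown library. Each part is a disjunction of small conjunctions, and the parts of one object lie in disjoint regions from a known pool. Examples are grammars over rectangles and tree-structured part models.

Suppose such a grammar has $s$ symbols, its objects use at most $k$ features, and its exact detector has false alarm probability $\beta$. For fixed $\delta>0$ and $k$ at least logarithmic, we learn a detector which misses a fraction $\varepsilon$ of the objects and has false alarm probability at most $\beta^{1-\delta}e^{\delta k}$. The distribution of the object images, clutter included, is arbitrary. Time and sample size are quasi-polynomial in $sN/(p\varepsilon)$. The main tool is a version of Finner's inequality in which the exponents are chosen after seeing the data.

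For elastic templates with short edges, we allow backgrounds with finite-range dependence and also control computation. When $\log(1/\beta)$ is of order $k$, a coarse-to-fine detector has mean cost $N/k$ up to logarithmic factors, which is optimal for translation-invariant classes. Finally, for statistical query learners, neither quasi-polynomial training nor the factor $e^{\delta k}$ can be avoided in general.

## 1 Introduction

We consider visual selection as posed in (Fleuret & Geman 2001): given examples of an object class, build a detector which almost never misses, and judge it by its false alarms and its computation. Those authors view the class as a huge disjunction of conjunctions of edge fragments. They summarize it by small arrangements learned from positive examples only.

Their analysis shows that the arrangements are likely on the object, but it gives no bound on false alarms. They close by asking whether such an approach could cope with a highly deformable object, such as a cat, or with many objects sharing reusable parts.

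There is a natural benchmark for this question. Let $F$ be the set of images containing an object, and let $\beta$ be the background probability of $F$. A detector which accepts all of $F$ has false alarm probability at least $\beta$. Call $\log(1/\beta)$ the *optimal exponent*. How much of it can a learner recover, knowing neither $F$ nor which features of a training image belong to the object?

For objects made of parts, we show that almost all of it can be recovered.

- Suppose the background features are independent, and objects consist of at most $m$ parts from an unknown library of size $J$, in disjoint regions from a known pool. We attain the exponent
$$(1-\delta)\log(1/\beta)-O\big(m\,\delta^{-1}\log(NJ/\varepsilon\delta)\big)$$
with false negative error $\varepsilon$ (Theorem 2). The rule for combining parts is unrestricted. For two standard kinds of grammar with $k$ features per object, the exponent is $(1-\delta)\log(1/\beta)-\delta k$, reached in quasi-polynomial time (Corollary 1).
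- For elastic templates with bounded degrees and edge lengths, finite-range dependence may replace independence. The mean on-line computation can then be made nearly optimal as well (Theorem 3).
- Statistical query learners cannot reach the guarantee of Corollary 1 in polynomial time, or remove the term $\delta k$ in quasi-polynomial time (Theorem 4).

Two things make the benchmark demanding. First, the object may occupy a tiny fraction of the image, so a loss of $\delta N$ in log-likelihood could exceed the entire exponent. Second, even a constant factor per object feature is too much to lose. A conjunction of $k$ tests, each a long disjunction with background probability $1/2$, has $\beta=2^{-k}$. Counting its presentations gives only about $(\log 2)^k$, and losing a factor of two per feature leaves nothing. We therefore compete with the true probability $\beta$, at the actual density of clutter.

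Compositional models have been learned heuristically by many authors, for instance (Fidler, Boben & Leonardis 2014) and (Chen et al. 2019). Theories of efficient detection take the class or the tests as given (Amit & Geman 1999), (Arias-Castro, Donoho & Huo 2005), (Blanchard & Geman 2005), (Chang et al. 2011). In statistics, our problem is that of learning a set of minimum volume (Scott & Nowak 2006). The closest computational results we know of are (De, Diakonikolas & Servedio 2015), (Sharan et al. 2018) and (Gao et al. 2025); they are discussed in §9.

Our learner never identifies a part or a layout. In each region it fits one polynomial, which is nearly as good a witness as every part which could lie there. It then selects a short list of regions. The detector adds up the evidence from these regions, using each feature at most once in total.

## 2 Organization of the Paper

Object classes are described in §3 and the criteria for success in §4. The two algorithms, for detection and for learning, are given in §5. Section 6 introduces the local features and bounds the false alarms, and §7 contains the main theorem. On-line computation is the subject of §8. Lower bounds and comparisons follow in §9, and §10 reviews the limitations. The longer proofs are in the Appendices.

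## 3 Object Decomposition

An image is a vector $x\in\{0,1\}^N$ of features, with $N\ge2$. An *elementary test* is a condition $x_i=1$ or $x_i=0$. An *arrangement* is a conjunction of elementary tests on distinct features. A *region* is a nonempty set of features, of any size. The learner is given a *pool* $\mathcal R$ of regions.

**Definition:** *A part of width $r$ is a region $R\in\mathcal R$ together with a nonempty disjunction $f$ of arrangements, each involving at most $r$ features, all in $R$. A library is a set of parts. A layout is a set of library parts with disjoint regions; it is present in $x$ if $f(x)=1$ for each of its parts.*

A class $F\subset\{0,1\}^N$ has *type* $(r,J,m)$ if there are a library of at most $J$ parts of width $r$, and a collection of layouts of at most $m$ parts each, such that $x\in F$ exactly when one of these layouts is present. The collection of layouts is arbitrary.

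Grammars are one source of such classes. A *grammar* has $s$ symbols, one of which is the start symbol. Each symbol $u$ has a set of features $D(u)$, called its domain, and is of one of three kinds.

- A terminal symbol emits one elementary test on a feature in $D(u)$.
- An OR symbol is replaced by one of several symbols, whose domains lie in $D(u)$.
- An AND symbol is replaced by two specified symbols, whose domains are disjoint subsets of $D(u)$.

An image belongs to $F$ if it passes all the tests emitted by some finite derivation from the start symbol. We assume that every such derivation emits at most $k$ tests. The untested features are unconstrained; they are the clutter. Two cases are of particular interest.

In a *rectangle grammar*, features are attached to the sites of a lattice, and each domain consists of all features over a rectangle. This is the geometry of context-free grammars on sequences and of the image networks in (Poon & Domingos 2011). The pool consists of the rectangles and their differences, and has size $O(N^4)$.

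In a *channel grammar*, the features are partitioned into known channels; a channel might hold the responses of one local filter at all locations. Each domain is a union of channels, and every derivation from $u$ tests exactly one feature in each channel of $D(u)$. This includes tree-structured part models (Felzenszwalb & Huttenlocher 2005) with one channel per node, an unknown tree, and arbitrary hard constraints on the locations of adjacent nodes. The pool consists of the unions of at most $r$ channels.

**Proposition 1:** *For every integer $1\le r\le k$, a rectangle or channel grammar defines a class of type $(r,2s^2,4k/r)$.*

The proof is in Appendix B.

## 4 Performance Constraints

Except in §8, the background distribution $P_0$ is a known product measure with $p\le P_0(x_i=1)\le1-p$ for all $i$. The object distribution $P_1$ is unknown and arbitrary. In particular, the clutter in an object image may depend on the object in any way. Training images are independent samples from $P_1$, with no annotation.

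The learner outputs a *score* $S:\{0,1\}^N\to\mathbb R$. We call it *valid* if $E_0e^S\le1$. For a valid score, the detector $\{S\ge t\}$ has false alarm probability at most $e^{-t}$, for every $t$.

We write $\Pr$ for probability over the training images, the learner's randomness and a new image $X\sim P_1$. The goal is a score which is always valid and which, outside an event of probability $\varepsilon$, is nearly as large as $\log(1/\beta)$ whenever $X\in F$. Here $\beta=P_0(F)$.

One cannot ask for more. If $P_1=P_0(\cdot\mid F)$, then every detector with false negative error $\varepsilon$ has false alarm probability at least $(1-\varepsilon)\beta$.

Throughout, $0<\varepsilon,\delta\le1/2$, logarithms are natural, and running times count arithmetic operations.

## 5 Summary of the Algorithm

The inputs are $P_0$, $\mathcal R$, $r$, $J$, $\varepsilon$ and $\delta$. Put
$$d=\lceil c_0r^2\log(N/p)\rceil,\qquad K=(1+N/p)^d,\qquad M=\lceil 6NJ/\varepsilon\rceil,$$
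where $c_0$ is the absolute constant in Lemma 1 below.

### 5.1 Detection

Learning provides a positive function $L_R$ for each region $R$. It depends only on the features in $R$ and satisfies $E_0L_R\le1$. The *value* of $R$ is its log-evidence less a fixed fee:
$$v_R(x)=\big\lfloor \log L_R(x)-\delta^{-1}\log(M/\delta)\big\rfloor. \tag{1}$$

Learning also provides a list $R_1,\dots,R_M$ of regions. The detector solves the linear program
$$\Phi(x)=\max\Big\{\sum_{j=1}^M\lambda_jv_{R_j}(x):\ \lambda\ge0,\ \sum_{j:\,i\in R_j}\lambda_j\le1\ \text{ for all }i\Big\} \tag{2}$$
and returns $S=(1-\delta)\Phi-1$.

Write $y(R)=\sum_{i\in R}y_i$. By duality,
$$\Phi(x)=\min\Big\{\sum_{i=1}^Ny_i:\ y\ge0,\ y(R_j)\ge v_{R_j}(x)\ \text{ for all }j\Big\}. \tag{3}$$
Let $y$ be the lexicographically smallest minimizer. We say that a region $R\in\mathcal R$ is *overlooked* on $x$ if $v_R(x)>y(R)$.

### 5.2 Learning

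There are two stages, which use separate training images.

*Local fitting.* Let $\hat E$ denote the average over $n_1$ training images. For each $R\in\mathcal R$, start with $g=0$. While there is a polynomial $h$ of degree at most $d$ in the features of $R$ such that
$$E_0h^2=1\qquad\text{and}\qquad \hat E\,\frac{h^2}{1+g}>2,$$
replace $g$ by $(1-\eta)g+\eta h^2$, where $\eta=1/(2K^2)$. On stopping, set $L_R=(1+g)/2$. The search for $h$ is linear algebra on a weighted correlation matrix of size at most $K$.

*Selection of regions.* Give every region weight one, and perform $M$ rounds. In each round, draw a list of $M$ regions independently, with probabilities proportional to the weights. Then take a new training image, solve (3) for this list, and double the weight of every overlooked region. The output is the list from a uniformly chosen round.

## 6 Features

### 6.1 Local Tests

Let $\mathcal G_R$ be the set of finite sums $g=\sum_jh_j^2$ with $E_0g\le1$, where the $h_j$ are polynomials of degree at most $d$ in the features of $R$.

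The ideal witness for a part $f$ is $f/P_0(f=1)$. Up to a factor of four, it is dominated by a member of $\mathcal G_R$.

**Lemma 1:** *For a suitable absolute constant $c_0$, every part $(R,f)$ of width $r$ admits $g\in\mathcal G_R$ such that*
$$g(x)\ge\frac{f(x)}{4P_0(f=1)}\qquad\text{for every }x.$$

The inequality holds at every image, which is why the clutter can be arbitrary. The proof, in Appendix B, adapts the construction by which (Razborov 2009) simplified a theorem of (Bazzi 2009).

### 6.2 A False Alarm Bound

For fixed feasible weights $\lambda$, the inequality of (Finner 1992) gives $E_0\prod_jL_{R_j}^{\lambda_j}\le1$. In (2), however, the weights are optimized for each image. The next theorem bounds the cost of that freedom.

**Theorem 1:** *Let $x_1,\dots,x_N$ be independent. For $j=1,\dots,M$, let $v_j$ be a real function of the features in a region $R_j$. Let $\Phi$ be the value of (2) with these functions. Then, for $0<\delta<1$,*
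$$\log E\,e^{(1-\delta)\Phi}\le\frac{1-\delta}{\delta}\sum_{j=1}^M\big(E\,e^{v_j}\big)^{\delta}. \tag{4}$$

The bound does not depend on $N$, on the sizes of the regions or on their overlaps. It is proved in Appendix A.

For the values (1), we have $(E_0e^{v_R})^\delta\le\delta/M$. The right side of (4) is then at most one, so *the score $S$ is valid for every outcome of training*.

## 7 Feature Learning

The first stage produces a single function per region which competes with each member of $\mathcal G_R$. The principle is that of log-optimal investment (Bell & Cover 1980).

**Lemma 2:** *Local fitting stops after $O(K^2\log K)$ steps per region, and $E_0L_R\le1$. There is an absolute constant $c_1$ such that, if $\theta>0$ and $n_1\ge(c_1K/\theta)^2$, then for every fixed $R$ and $g^*\in\mathcal G_R$,*
$$\Pr\big(L_R(X)<\theta g^*(X)\big)\le5\theta.$$

The second stage is needed because the fee in (1) grows with the length of the list. Listing all unions of $r$ channels would cost more than a constant per feature. We use instead the reweighting method of (Clarkson 1995), applied to a different linear program in every round.

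**Lemma 3:** *For every fixed $R\in\mathcal R$, $\ \Pr(R\text{ is overlooked on }X)\le3N/M$.*

Both lemmas are proved in Appendix C. We can now prove the main result.

**Theorem 2:** *Take $n_1=\lceil(10c_1KJ/\varepsilon)^2\rceil$. The learner runs in time polynomial in $K$, $J/\varepsilon$ and $|\mathcal R|$, and its score is always valid. For every distribution $P_1$ and every class $F$ of type $(r,J,m)$,*
$$\Pr\Big(X\in F\ \text{ and }\ S(X)<(1-\delta)\log\frac1\beta-m\kappa-1\Big)\le\varepsilon,$$
*where $\beta=P_0(F)$ and*
$$\kappa=\frac1\delta\log\frac M\delta+\log\frac{110J}{\varepsilon}=O\Big(\frac1\delta\log\frac{NJ}{\varepsilon\delta}\Big).$$

**Proof:** The running time follows from Lemma 2, and validity was shown in §6.2.

Write $\mu_f=P_0(f=1)$. For each library part $(R,f)$, apply Lemma 2 with $\theta=\varepsilon/(10J)$ to the function from Lemma 1, and apply Lemma 3 to $R$. Each of the two exceptional events has probability at most $\varepsilon/(2J)$. Hence, with probability at least $1-\varepsilon$, every library part with $f(X)=1$ satisfies
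$$L_R(X)\ge\frac{\varepsilon}{40J\mu_f}\qquad\text{and}\qquad y(R)\ge v_R(X).$$
Since $40e<110$, these inequalities give $y(R)\ge\log(1/\mu_f)-\kappa$.

Suppose also that $X\in F$, and let $\sigma$ be one of the defining layouts which is present in $X$. Its regions are disjoint, so its parts are independent under $P_0$. Its presence implies membership in $F$. Therefore $\prod_{\sigma}\mu_f\le\beta$. Using disjointness again, and $y\ge0$,
$$\Phi(X)=\sum_iy_i\ \ge\sum_{(R,f)\in\sigma}y(R)\ \ge\ \log\frac1\beta-m\kappa.$$
The result follows from $S=(1-\delta)\Phi-1$. ∎

From now on, write $\Lambda=\log\big(sN/(p\varepsilon\delta)\big)$.

**Corollary 1:** *There is an absolute constant $c_2$ with the following property. Let $F$ be defined by an unknown rectangle or channel grammar with at most $s$ symbols and at most $k$ tests per derivation, where $k\ge\lceil c_2\Lambda/\delta^2\rceil$. With time and sample size $\exp(O(\Lambda^4/\delta^4))$, one can learn a valid score such that, for every $P_1$,*
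$$\Pr\Big(X\in F\ \text{ and }\ S(X)<(1-\delta)\log\frac1\beta-\delta k\Big)\le\varepsilon.$$
*Thresholding at this level gives false alarm probability at most $\beta^{1-\delta}e^{\delta k}$.*

**Proof:** Apply Proposition 1 with $r=\lceil c_2\Lambda/\delta^2\rceil$. Then $\kappa=O(\Lambda/\delta)$, so $m\kappa+1\le(4k/r)(\kappa+1)\le\delta k$ if $c_2$ is large enough. Also $\log K=O(r^2\Lambda^2)$ and $\log|\mathcal R|=O(r\Lambda)$. ∎

**Notes:**

i) It is unnecessary to know $\beta$. Take as threshold the smallest score among $n'$ further training images. By symmetry, the false negative error is at most $1/(n'+1)$. If $P_1(F)=1$, this threshold is at least the level in the theorem with probability at least $1-n'\varepsilon$.

ii) We have not assumed that $P_1(F)=1$. The training set may contain any proportion of arbitrary outliers.

iii) If the channels have at most $a$ features each, they need not be known. One takes for the pool all sets of at most $ar$ features, at the cost of a factor $N^{O(ar)}$ in time.

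## 8 Sequential Testing

The score of §5 takes quasi-polynomial time to evaluate. For objects held together by short-range constraints, the local functions become tables and the packing becomes a choice of grid. We can then weaken the independence assumption, and reject most background images after reading a small part of them.

Let the sites form an $n\times n$ lattice, with the supremum distance. Each site carries $q$ features, so $N=qn^2$. We treat $q$ and an integer $\Delta\ge1$ as constants.

An *elastic template* is a connected graph with at most $k$ vertices and degrees at most $\Delta$. Each vertex has an arbitrary set of allowed features. Each edge has an arbitrary set of allowed pairs of features, whose sites are within distance $\Delta$. A *placement* assigns distinct features to the vertices and respects these constraints. Given $s$ unknown templates, $F$ is the set of images in which all the features of some placement equal one.

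The graphs may have many cycles, and there may be exponentially many placements. Exact matching is NP-complete for closely related elastic models (Keysers & Unger 2003).

In this section the hypotheses on $P_0$ are the following.

- Two sets of features whose sites are more than $\Delta$ apart are independent.
- Given all the other features, each feature takes either value with probability at least $p$.
- The marginal distributions on squares of side $\ell$ are known, with $\ell$ as below.

**Theorem 3:** *Let $\ell=\lceil c_3\Lambda/\delta\rceil$, where $c_3$ is a sufficiently large constant depending on $q$ and $\Delta$, and suppose $\ell\le\min(k,n)$.*

*(a) With time and sample size $\exp(O(\ell^2\Lambda))$, one can learn a valid score such that, for every $P_1$,*
$$\Pr\big(X\in F\ \text{ and }\ S(X)<\log(1/\beta)-\delta k\big)\le\varepsilon.$$

*(b) For each $t>0$ there is a randomized two-stage detector which accepts only images with $S\ge t$, and accepts each of them with probability at least $1-\varepsilon$. Its mean computation under $P_0$ is $O\big((1+N/t)\,\ell^4\Lambda^2\big)$.*

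*(c) Suppose some placement fits in a square of side $n/2$, and all its translates within the lattice are placements. Then there is a $P_1$ supported on $F$ for which every detector with both error probabilities at most $1/4$ reads at least $N/(8qk)$ features on average under $P_0$.*

If $\log(1/\beta)\ge2\delta k$, we may take $t=\log(1/\beta)-\delta k\ge\delta k$. The bounds in (b) and (c) then differ by a factor polynomial in $\Lambda/\delta$. Thus one learned detector is nearly optimal both for false alarms and for computation. Its on-line cost grows only polylogarithmically with the number of templates. The proof is in Appendix D.

## 9 Limits and Comparisons

### 9.1 The Cost of Learning

Consider learners which see $P_1$ only through estimated averages, such as frequencies and correlations. A *statistical query* of tolerance $\tau$ names a function $\phi:\{0,1\}^N\to[0,1]$ and receives any number within $\tau$ of $E_1\phi$ (Kearns 1998).

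**Theorem 4:** *Let $P_0$ be uniform. Let $h\ge\log_2N$ and $b\ge16h$ be integers such that $4b$ divides $N$. There is a random class $F$, always defined by a channel grammar with $k=N$ and $s=O(N2^h)$, and always having $\beta=2^{-hN/(4b)}$, with the following property.*

*Let $P_1$ be uniform on $F$. Any $Q$ statistical queries of tolerance $\tau$ can be answered so that, with probability at least $1-(Q+1)\tau^{-2}(b/N)^{b/4}$, the resulting detector $f$ satisfies*
$$P_1(f=1)\le P_0(f=1)+\tau.$$

The proof is in Appendix E. To interpret the theorem, take $h=\lceil\log_2N\rceil$, $b\le N^{1/3}$ and $\delta=h/(8b)$. Then $s=O(N^2)$ and $\log(1/\beta)=(2\log2)\,\delta k$. For large $N$, Corollary 1 gives an exponent of at least $\delta k/3$.

On these classes, a statistical query learner needs $Q/\tau^2\ge N^{\Omega(\delta^{-1}\log N)}$ merely to do appreciably better than guessing. Hence such learners cannot match Corollary 1 in polynomial time. Taking $b$ of order $N^{1/3}$ shows that they cannot remove the term $\delta k$ in quasi-polynomial time.

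### 9.2 Comparisons

The criterion in (Gao et al. 2025) is essentially ours: cover an arbitrary distribution by a set whose volume competes with the best member of a class. Their algorithm runs in polynomial time, and their classes are Euclidean balls and unions of a constant number of balls.

In (De et al. 2015), disjunctions of conjunctions are learned from positive examples in time quasi-polynomial in the number of terms. The examples must be uniformly distributed on the class. Here the number of terms can be exponential and $P_1$ is arbitrary, although we obtain a detector and not an accurate sampler.

In (Sharan et al. 2018), windows of length $\delta^{-1}\log s$ are shown to predict an $s$-state hidden Markov model to within $\delta$ per symbol. Proposition 1 plays a similar role for us. Their total loss, however, is proportional to the length of the observation, whereas ours is proportional to the size of the object.

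Polynomial upper bounds for Boolean functions have been used to handle arbitrary distributions in (Klivans, Stavropoulos & Vasilyan 2024). Applying Lemma 1 directly to a whole object would require degree of order $k^2\log(N/p)$. Theorem 1 allows us to use polylogarithmic degree and still certify exponentially small probabilities.

Finally, sums of local histogram ratios, as used in §8, are an established heuristic (Schneiderman & Kanade 2004). Theorem 3 identifies a setting in which a variant of that heuristic is nearly optimal.

## 10 Discussion

For the classes considered here, deformability is not an obstacle to learning a highly selective detector. The global arrangement of the parts contributes only a logarithmic amount of evidence per part. The remaining evidence is local, and it can be collected without discovering what the parts are. This supports the strategy of (Fleuret & Geman 2001), although our local tests and learning rule differ from theirs.

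The results have clear limits. Both the training time and the training set are quasi-polynomial, with constants far too large for practice, and we report no experiments. Nearly optimal on-line computation is proved only for elastic templates. The background must be known and must be independent or of finite range, which natural images are not. Lastly, large regions must come from a known pool. We do not know whether Corollary 1 extends to grammars whose domains are arbitrary unknown sets.

## Appendix A: Proof of Theorem 1

We reveal the features one at a time and construct prices $y_i\ge0$ as we go. A region takes part only in the steps which reveal one of its features, as do the specialists of (Freund et al. 1997).

Put $C=1/\delta>1$. Define
$$Z_j^i=E\big[e^{v_j}\mid x_1,\dots,x_i\big],\qquad W_j^i=\Big(Z_j^i\,e^{-y(R_j\cap\{1,\dots,i\})}\Big)^{\delta},$$
and
$$U_i=\sum_{l\le i}y_l+C\sum_jW_j^i.$$
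If $i\notin R_j$, independence gives $W_j^i=W_j^{i-1}$.

To define $y_i$, put
$$T=\sum_{j:\,i\in R_j}W_j^{i-1},\qquad T'=\sum_{j:\,i\in R_j}\Big(Z_j^i\,e^{-y(R_j\cap\{1,\dots,i-1\})}\Big)^{\delta},$$
and set $y_i=C\log\max(1,T')$. Then $\sum_{j:\,i\in R_j}W_j^i=\min(1,T')$. Consequently
$$U_i-U_{i-1}=C\big(\varphi(T')-T\big),$$
where $\varphi(u)=u$ for $u\le1$ and $\varphi(u)=1+\log u$ for $u\ge1$.

Condition on $x_1,\dots,x_{i-1}$. The $j$th summand of $T'$ has $L^C$ norm $W_j^{i-1}$. Minkowski's inequality therefore gives $E(T')^C\le T^C$.

The function $\psi(z)=\exp\big((C-1)\varphi(z^\delta)\big)$ is increasing and concave on $[0,\infty)$. Indeed, with $u=z^\delta$,
$$\psi'(z)=\begin{cases}(1-\delta)\,e^{(C-1)(u-\log u)},&0<z\le1,\\[2pt] (1-\delta)\,e^{C-1}z^{-\delta},&z\ge1.\end{cases}$$
Both expressions decrease in $z$, and they agree at $z=1$.

Since $(1-\delta)C=C-1$, Jensen's inequality yields, still conditionally,
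$$E\,e^{(1-\delta)(U_i-U_{i-1})}=e^{-(C-1)T}\,E\,\psi\big((T')^C\big)\le e^{(C-1)(\varphi(T)-T)}\le1.$$
Hence
$$\log E\,e^{(1-\delta)U_N}\le(1-\delta)U_0=(C-1)\sum_j(Ee^{v_j})^\delta.$$

It remains to show that $\Phi\le U_N$. Let $\lambda$ be feasible in (2). Regions are nonempty, so $\lambda_j\le1$. Also $\sum_j\lambda_jy(R_j)\le\sum_iy_i$. Using $\max(a,0)\le Ce^{\delta a}$, we obtain
$$\sum_j\lambda_jv_j\le\sum_iy_i+\sum_j\max\big(v_j-y(R_j),0\big)\le\sum_iy_i+C\sum_je^{\delta(v_j-y(R_j))}=U_N.\qquad∎$$

## Appendix B: Parts

**Proof of Proposition 1:** The cutting procedure is the one used for depth reduction of circuits (Valiant et al. 1983).

For a symbol $u$, let $f_u$ be the disjunction of the arrangements emitted by derivations from $u$ with at most $r$ tests. Its region is $D(u)$.

A *context* from $u$ to $w$ is a derivation from $u$ in which one occurrence of $w$ is left unexpanded. Let $f_{u,w}$ be the disjunction of the arrangements emitted by such contexts with at most $r$ tests. Every branch leaving the path from $u$ to $w$ has a domain disjoint from $D(w)$. We may therefore take $D(u)\setminus D(w)$ as the region of $f_{u,w}$. In all there are at most $s+s^2\le2s^2$ disjunctions.

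Consider a derivation from $u$ with $a$ tests. If $a\le r$, record $f_u$. Otherwise choose a deepest node with more than $a-r$ tests below it. It is an AND node, with symbol $w$ say, and each of its children has at most $a-r$ tests. The context above it has fewer than $r$ tests. Record $f_{u,w}$, unless the context has no tests, and recurse on the two children.

The recorded regions are nonempty and disjoint, and they belong to the stated pools. All the recorded parts hold in any image which passes the derivation. Conversely, suppose they all hold in an image. Substituting their witnesses for the pieces of the original derivation gives a derivation which that image passes. Thus $F$ is the union of the layouts obtained in this way.

For $a>r$, we show by induction that at most $4a/r-1$ parts are recorded.

- If neither child has more than $r$ tests, the number is at most $3$.
- If exactly one does, it is at most $2+4(a-r)/r-1$.
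- If both do, it is at most $1+4a/r-2$.

Each bound is at most $4a/r-1$. For $a\le r$ there is one part, and $1\le4k/r$. ∎

**Proof of Lemma 1:** We use the following published result (Mansour 1995); see also (O'Donnell 2014, §4.4).

*Under the uniform measure, a disjunction of conjunctions of size at most $r$ has Fourier weight at most $\gamma$ above degree $cr\log(2/\gamma)$, where $c$ is an absolute constant.*

We first transfer it to $P_0$ by the device of (Blais, O'Donnell & Wimmer 2010). Let $\phi$ be such a disjunction, with coefficients $\hat\phi(A)$ in the orthonormal product basis for $P_0$. Draw $x^0,x^1$ independently from $P_0$, and put
$$\xi(z)=\phi(x_1^{z_1},\dots,x_N^{z_N}),\qquad z\in\{0,1\}^N.$$
Then $\xi$ is again a disjunction of conjunctions of size at most $r$.

Let $z$ be uniform, and let $z'$ agree with $z$ in each coordinate independently with probability $(1+\rho)/2$. Computing $E\,\xi(z)\xi(z')$ in two ways gives
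$$E\sum_A\hat\xi(A)^2\rho^{|A|}=\sum_A\hat\phi(A)^2\Big(\frac{1+\rho}2\Big)^{|A|}.$$
Comparing coefficients of $\rho$, for each integer $a\ge0$,
$$E\sum_{|A|>a}\hat\xi(A)^2=\sum_A\hat\phi(A)^2\,P\big(\mathrm{Bin}(|A|,\tfrac12)>a\big)\ge\frac12\sum_{|A|>2a}\hat\phi(A)^2.$$
Hence $\phi$ is within $\gamma$, in $L^2(P_0)$, of a polynomial of degree $O(r\log(2/\gamma))$ in the same features.

Now let $X_1,\dots,X_H$ be the indicators of the distinct arrangements of $f$. Then $H\le(2N+1)^r$, and $\mu=P_0(f=1)\ge p^r$. Let $Y_j$ indicate that none of $X_1,\dots,X_{j-1}$ equals one. Thus
$$Y_j=1-\sum_{l<j}X_lY_l,\qquad f=\sum_jX_jY_j.$$

Each $1-Y_l$ is a disjunction of conjunctions of size at most $r$. Choose polynomials $\tilde Y_l$ with $\|Y_l-\tilde Y_l\|_2\le\gamma=\sqrt\mu\,H^{-3/2}$. Their degrees are $O(r^2\log(N/p))$. Set
$$h_j=X_j\Big(1-\sum_{l<j}X_l\tilde Y_l\Big).$$
These polynomials have degree at most $d$ if $c_0$ is large enough.

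If $f(x)=1$ and $j$ is the first index with $X_j(x)=1$, then $h_j(x)=1$. So $\sum_jh_j^2\ge f$ everywhere.

Moreover, $\|h_j-X_jY_j\|_2\le H\gamma$. By the triangle inequality for vector-valued functions,
$$\Big(E_0\sum_jh_j^2\Big)^{1/2}\le\sqrt\mu+H^{3/2}\gamma=2\sqrt\mu.$$
Take $g=\sum_jh_j^2/(4\mu)$. ∎

## Appendix C: Error Rates

**Proof of Lemma 2:** The square of a standardized feature is at most $1/p$. If $h$ has degree at most $d$ and $E_0h^2=1$, expanding in the product basis and applying the Cauchy–Schwarz inequality gives
$$h^2\le\sum_{j\le d}(N/p)^j\le K.$$
Throughout the procedure, therefore, $0\le g\le K$ and $E_0g\le1$. In particular $E_0L_R\le1$.

An update multiplies $1+g$ by $1+\eta u$, where $u=(h^2-g)/(1+g)$. We have $-1\le u\le K$ and $\hat Eu>1$. Since $\log(1+a)\ge a-a^2$ for $a\ge-1/2$, the quantity $\hat E\log(1+g)$ increases by at least
$$\eta-\eta^2K^2=\frac1{4K^2}.$$
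This quantity lies between $0$ and $\log(1+K)$, which bounds the number of steps.

At termination, $\hat E[h^2/(1+g)]\le2E_0h^2$ for every polynomial $h$ of degree at most $d$ on $R$. Summing over the squares in $g^*$ gives $\hat E[g^*/L_R]\le4$. By Markov's inequality, the set $\{L_R<\theta g^*\}$ contains at most a fraction $4\theta$ of the training images.

This is the set where a polynomial of degree at most $2d$ is negative. Such sets form a class of Vapnik–Chervonenkis dimension at most $(N+1)^{2d}\le K^2$. For a class of dimension $V$, the expected largest deviation between empirical and true probabilities is at most $c_1\sqrt{V/n_1}$ (Devroye & Lugosi 2001, Chapter 4). Here this is at most $\theta$, and the lemma follows. ∎

**Proof of Lemma 3:** Condition on the first stage.

We begin by noting that the selected solution $y$ of (3) is determined by at most $N$ of the region constraints. Let $B$ be the set of nonnegative vectors which precede $y$ in the lexicographic order on $(\sum_iy_i,y_1,\dots,y_N)$. This set is convex, and none of its points satisfies all the constraints. The constraints themselves have a common point. By Helly's theorem, at most $N$ of them already exclude all of $B$.

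Next we use the sampling argument of (Gärtner & Welzl 2001). Fix the weights and the image of one round, and draw $M+1$ regions independently. At most $N$ of the draws have the property that deleting them changes the solution. By symmetry, the last region is overlooked by the list of the first $M$ with probability at most $N/(M+1)$. So the overlooked regions carry, in expectation, at most a fraction $N/(M+1)$ of the total weight.

Let $Z$ be the total weight after the $M$ rounds. Since $\log(1+a)\le a$ and $|\mathcal R|\le2^N$,
$$E\log Z\le N\log2+N.$$
If $R$ was overlooked in $a_R$ rounds, then $2^{a_R}\le Z$. Hence $Ea_R\le N(1+1/\log2)\le3N$.

The list of each round is independent of that round's image, and the image has the same law as $X$. The probability in the lemma therefore equals $Ea_R/M$. ∎

## Appendix D: Mean Computation

We prove Theorem 3. Constants may depend on $q$ and $\Delta$. The shifted grids come from (Hochbaum & Maass 1985), and screening by a few short windows follows (Chang & Marr 1994).

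**The score.** Fix an offset $o\in\{0,\dots,\ell-1\}^2$. The *gutter* consists of the sites $(z_1,z_2)$ for which $z_1-o_1$ or $z_2-o_2$ is congruent modulo $\ell$ to one of $0,\dots,\Delta-1$. The other sites form square *windows*, cropped at the border of the image. Windows of the same offset are more than $\Delta$ apart, so they are mutually independent. Over all offsets there are at most $(n+\ell)^2\le4N$ windows.

Let $\hat P$ be the empirical distribution of the training images. For each window $W$, tabulate
$$L_W(x)=\frac{\hat P(x_W)}{P_0(x_W)},\qquad v_W=\max\big(0,\ \log L_W-3\log N\big).$$
Define
$$S=\max_o\sum_{W\text{ of offset }o}v_W-\log(e\ell^2).$$
Since $E_0L_W=1$, we have $E_0e^{v_W}\le1+N^{-3}$. There are $\ell^2$ offsets, each with at most $N$ windows. Hence $E_0e^S\le e^{-1}(1+N^{-3})^N\le1$, and the score is valid.

**Proof of (a).** Fix a placement and an offset, and suppose $g$ vertices are placed in the gutter. No edge joins two different windows.

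Let $W$ be a window which receives a nonempty set $U$ of vertices. Define $f(x)=1$ if $U$ can be placed inside $W$, on distinct features equal to one, so that all constraints involving $U$ hold when the gutter vertices keep their present features. This event depends only on $x_W$. Write $\mu_f=P_0(f=1)$.

If all these events hold and the $g$ gutter features equal one, then $x\in F$. The first two hypotheses on $P_0$ therefore give
$$\beta\ge p^g\prod_f\mu_f. \tag{5}$$

We now count the events $f$ which can arise. Suppose $b$ edges leave $U$, so that $b\le\Delta q\ell^2$. For each such edge, record its inner vertex, its outer vertex and the feature assigned to the outer vertex. Since the template is connected, this list determines $U$; when $b=0$, $U$ is the whole template. Thus the template, the window and the list determine $f$. There are at most $4sN\cdot N^{3b}$ descriptions with a given $b$.

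To each description assign
$$\theta_f=\frac{\varepsilon}{2^{b+2}\cdot4sN^{3b+1}}.$$
These numbers sum to at most $\varepsilon/2$. By the definition of $L_W$,
$$\hat P\big(f=1,\ L_W<\theta_f/\mu_f\big)\le\theta_f.$$

With $n_1$ training images, the expected total variation distance between $\hat P$ and $P_1$ on a window is at most $(2^{q\ell^2}/n_1)^{1/2}$. A choice $n_1=\exp(O(\ell^2\Lambda))$ makes this smaller than every $\theta_f$. Hence, with probability at least $1-\varepsilon$,
$$L_W(X)\ge\theta_f/\mu_f\qquad\text{for every description with }f(X)=1. \tag{6}$$

Suppose (6) holds and $X$ contains a placement. Each site is in the gutter for at most a fraction $2\Delta/\ell$ of the offsets. So some offset has $g\le2\Delta k/\ell$. For that offset the numbers $b$ sum to at most $\Delta g$. By connectedness, at most $1+\Delta g$ windows are occupied. Combining (5) and (6),
$$S(X)\ge\log\frac1\beta-g\log\frac1p-O\big((1+g)\Lambda\big)\ge\log\frac1\beta-O(k\Lambda/\ell),$$
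where we used $\ell\le k$. The last term is at most $\delta k$ when $c_3$ is large enough.

**Proof of (b).** Every value $v_W$ is at most $A=q\ell^2\log(1/p)$. If $S\ge t$, at least $t/A$ windows therefore have positive value.

The coarse stage examines $\lceil4NA\log(1/\varepsilon)/t\rceil$ windows, chosen uniformly and independently. It rejects if all their values are zero. An image with $S\ge t$ is lost at this stage with probability at most $\varepsilon$. Otherwise, the fine stage computes $S$ and compares it with $t$.

Reading a window and looking up its value costs $O(\ell^2)$. The fine stage thus costs $O(N\ell^2)$. Under $P_0$ it is reached with probability at most $4N\cdot N^{-3}$, by Markov's inequality. Adding the cost of the coarse stage gives the stated bound.

**Proof of (c).** Choose one of the translates of the placement uniformly; there are at least $n^2/4$ of them. Let $P_1$ be the law of a background image in which the features of this translate are set to one. Any given feature belongs to the translate with probability at most $4k/n^2$.

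Run the detector on the background image and on the modified image, with the same internal randomness. The runs agree unless the first one reads a feature of the translate. If the first run reads $\bar Q$ features on average, this has probability at most $4k\bar Q/n^2$. The two acceptance probabilities differ by at least $1/2$. Hence $\bar Q\ge n^2/(8k)=N/(8qk)$. ∎

## Appendix E: Proof of Theorem 4

We use the Fourier method of (Blum et al. 1994). Linear codes serve a similar purpose in (Sharan et al. 2018).

Under a random linear map $\mathbb F_2^h\to\mathbb F_2^b$, a given nonzero vector has an image of weight less than $b/4$ with probability at most $e^{-b/8}\le e^{-2h}$. By a union bound, there is a code of length $b$ and dimension $h$ whose nonzero words all have weight at least $b/4$.

Place $N/(4b)$ copies of this code on disjoint blocks of coordinates, located by a uniformly random permutation. Let $V\subset\mathbb F_2^N$ be their direct sum. Put $F=z+V^\perp$, where $z$ is uniform and independent of $V$. Then $\beta=2^{-hN/(4b)}$.

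Take each feature to be a channel. A grammar for $F$ emits the features block by block, remembering the $h$ partial parity checks of the current block. It then emits arbitrary values for the remaining features. This requires $O(N2^h)$ symbols.

For any fixed $\phi:\{0,1\}^N\to[0,1]$,
$$E_1\phi-E_0\phi=\sum_{\alpha\in V\setminus\{0\}}\hat\phi(\alpha)(-1)^{\alpha\cdot z}.$$
Average the square over $z$ and then over $V$. By Parseval's identity, the result is at most $\max_{\alpha\ne0}P(\alpha\in V)$.

A nonzero word of $V$ has weight $w\in[b/4,N/4]$, and it is nonzero on at most $4w/b$ blocks. There are fewer than $2^{2h}$ choices for a block together with a word on it. So $V$ has at most $2^{8hw/b}\le2^{w/2}$ words of weight $w$. By symmetry, for $\alpha$ of weight $w$,
$$P(\alpha\in V)\le\frac{2^{w/2}}{\binom Nw}\le\Big(\frac{\sqrt2\,w}{N}\Big)^w\le\Big(\frac bN\Big)^{b/4}.$$
The last step uses the fact that $(\sqrt2\,w/N)^w$ decreases for $w\le N/4$.

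Now answer each query $\phi$ by $E_0\phi$ whenever that answer is within tolerance. Consider the run in which every answer has this form. Its $Q$ queries and its final detector do not depend on $F$. By Chebyshev's inequality, each of these $Q+1$ functions has $|E_1\phi-E_0\phi|>\tau$ with probability at most $\tau^{-2}(b/N)^{b/4}$. Outside these events, all the answers are legitimate and the detector satisfies the stated inequality. ∎

## References

Amit, Y. & Geman, D. (1999), 'A computational model for visual selection', *Neural Computation* **11**, 1691–1715.

Arias-Castro, E., Donoho, D. L. & Huo, X. (2005), 'Near-optimal detection of geometric objects by fast multiscale methods', *IEEE Trans. Inform. Theory* **51**, 2402–2425.

Bazzi, L. (2009), 'Polylogarithmic independence can fool DNF formulas', *SIAM J. Comput.* **38**, 2220–2272.

Bell, R. M. & Cover, T. M. (1980), 'Competitive optimality of logarithmic investment', *Math. Oper. Res.* **5**, 161–166.

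Blais, E., O'Donnell, R. & Wimmer, K. (2010), 'Polynomial regression under arbitrary product distributions', *Machine Learning* **80**, 273–294.

Blanchard, G. & Geman, D. (2005), 'Hierarchical testing designs for pattern recognition', *Ann. Statist.* **33**, 1155–1202.

Blum, A., Furst, M., Jackson, J., Kearns, M., Mansour, Y. & Rudich, S. (1994), Weakly learning DNF and characterizing statistical query learning using Fourier analysis, *in* 'Proc. STOC'.

Chang, L.-B., Jin, Y., Zhang, W., Borenstein, E. & Geman, S. (2011), 'Context, computation, and optimal ROC performance in hierarchical models', *Inter. J. Comp. Vision* **93**, 117–140.

Chang, W. I. & Marr, T. G. (1994), Approximate string matching and local similarity, *in* 'Proc. Combinatorial Pattern Matching'.

Chen, L., Singh, S., Kailath, T. & Roychowdhury, V. (2019), 'Brain-inspired automated visual object discovery and detection', arXiv:1910.04864.

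Clarkson, K. L. (1995), 'Las Vegas algorithms for linear and integer programming when the dimension is small', *J. ACM* **42**, 488–499.

De, A., Diakonikolas, I. & Servedio, R. A. (2015), Learning from satisfying assignments, *in* 'Proc. SODA'.

Devroye, L. & Lugosi, G. (2001), *Combinatorial Methods in Density Estimation*, Springer.

Felzenszwalb, P. F. & Huttenlocher, D. P. (2005), 'Pictorial structures for object recognition', *Inter. J. Comp. Vision* **61**, 55–79.

Fidler, S., Boben, M. & Leonardis, A. (2014), 'Learning a hierarchical compositional shape vocabulary for multi-class object representation', arXiv:1408.5516.

Finner, H. (1992), 'A generalization of Hölder's inequality and some probability inequalities', *Ann. Probab.* **20**, 1893–1901.

Fleuret, F. & Geman, D. (2001), 'Coarse-to-fine face detection', *Inter. J. Comp. Vision* **41**, 85–107.

Freund, Y., Schapire, R. E., Singer, Y. & Warmuth, M. K. (1997), Using and combining predictors that specialize, *in* 'Proc. STOC'.

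Gao, C., Shan, L., Srinivas, V. & Vijayaraghavan, A. (2025), 'Computing high-dimensional confidence sets for arbitrary distributions', arXiv:2504.02723.

Gärtner, B. & Welzl, E. (2001), 'A simple sampling lemma: analysis and applications in geometric optimization', *Discrete Comput. Geom.* **25**, 569–590.

Hochbaum, D. S. & Maass, W. (1985), 'Approximation schemes for covering and packing problems in image processing and VLSI', *J. ACM* **32**, 130–136.

Kearns, M. (1998), 'Efficient noise-tolerant learning from statistical queries', *J. ACM* **45**, 983–1006.

Keysers, D. & Unger, W. (2003), 'Elastic image matching is NP-complete', *Pattern Recognition Letters* **24**, 445–453.

Klivans, A., Stavropoulos, K. & Vasilyan, A. (2024), Testable learning with distribution shift, *in* 'Proc. COLT'.

Mansour, Y. (1995), 'An $O(n^{\log\log n})$ learning algorithm for DNF under the uniform distribution', *J. Comput. System Sci.* **50**, 543–550.

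O'Donnell, R. (2014), *Analysis of Boolean Functions*, Cambridge University Press.

Poon, H. & Domingos, P. (2011), Sum-product networks: a new deep architecture, *in* 'Proc. UAI'.

Razborov, A. (2009), 'A simple proof of Bazzi's theorem', *ACM Trans. Computation Theory* **1**.

Schneiderman, H. & Kanade, T. (2004), 'Object detection using the statistics of parts', *Inter. J. Comp. Vision* **56**, 151–177.

Scott, C. & Nowak, R. (2006), 'Learning minimum volume sets', *J. Machine Learning Research* **7**, 665–704.

Sharan, V., Kakade, S., Liang, P. & Valiant, G. (2018), Prediction with a short memory, *in* 'Proc. STOC'.

Valiant, L. G., Skyum, S., Berkowitz, S. & Rackoff, C. (1983), 'Fast parallel computation of polynomials using few processors', *SIAM J. Comput.* **12**, 641–644.
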